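# Iterated Conditional Expectations for Directional Data in a Hemisphere

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Directions are often averaged in stages. Wind directions are reduced to daily and then to monthly means, and paleomagnetic specimens are pooled within sites before the sites are pooled. At each stage the mean direction is kept and the length of the resultant is discarded.

Boente and Fraiman (n.d.) defined the conditional expectation of a random direction $Y$ as its best least squares predictor on the sphere. This is the ordinary conditional expectation divided by its norm, and they estimated it by normalized weighted averages. It is now called an extrinsic conditional mean (see Bhattacharya and Patrangenaru (2003) and Lin et al. (2017)). It has no tower property: conditioning in two stages differs from conditioning once. One may therefore ask what happens when the number of stages grows. Does the result settle down? Does $Y$ determine a sequence of predictions, tending to $Y$, in which each term is the conditional expectation on the sphere of the next?

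The failure of the tower property is familiar for nonlinear means; see Émery and Mokobodzki (1991) or McCormack and Hoff (2022). Under nonpositive curvature each stage is a contraction, and Sturm (2002) built a martingale theory on this fact. For manifolds that may be positively curved, martingales with a given limit were studied by Kendall (1990, 1991), Picard (1991), Darling (1995), Arnaudon (1997) and Arnaudon, Li and Thalmaier (1999). Picard (1994) allowed jumps and general barycentres. As far as we know, the available uniqueness theorems on the sphere either keep the variable in a cap of radius less than $\pi/2$, or impose further conditions such as exponential moments of the quadratic variation.

In this paper we treat the whole open hemisphere $\{y:e'y>0\}$, where $e$ is a unit vector. The answer depends on the number

$$\gamma=\exp\int_0^1\log P(e'Y\le a)\,da. \tag{1.1}$$

Let the filtration be arbitrary, with $Y$ measurable with respect to its limit. We show that a sequence of predictions in the hemisphere, as described above, always exists. If $\gamma=0$ it is unique, and the iterated conditional expectations converge to it. If $\gamma>0$ and the law of $Y$ is symmetric about $e$, each of these two conclusions fails for some filtration. For instance, among symmetric laws with $P(e'Y\le a)=\exp(-a^{-b})$ near zero, the conclusions hold for all filtrations exactly when $b\ge1$.

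Uniqueness and convergence follow from a modulus of continuity that does not depend on the number of stages or on the dimension, and whose order is exact. In a cap of radius $r<\pi/2$, changing $Y$ on an event of probability $\eta$ can move the iterated mean direction by order $\eta^{\cos r}$, and no more. The condition $\gamma=0$ also gives uniqueness for continuous martingales in the hemisphere. On spheres of dimension at least two it is the weakest bound on the distribution of $e'Y$ that does so. This extends the spherical case of Kendall's theorem.

Section 2 contains the definitions. Section 3 deals with continuity, convergence, existence and optimality. Continuous martingales and repeated smoothing are considered in Section 4.

**2. Iterated conditional expectations on the sphere.** Let $\mathcal S_{p-1}$ be the unit sphere of $\mathbf R^p$, $p\ge2$, and let $\mathcal H=\{y\in\mathcal S_{p-1}:e'y>0\}$. We call $e'y$ the height of $y$. For a random vector $Y\in\mathcal H$ and a $\sigma$-field $\mathcal G$ put

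$$\mathcal E(Y|\mathcal G)=E(Y|\mathcal G)/\|E(Y|\mathcal G)\|.$$

This is well defined, and its height is at least $E(e'Y|\mathcal G)>0$.

Let $\{\mathcal F_n:n\ge0\}$ be a filtration generating $\mathcal F_\infty$. Denote by $E_n$ and $P_n$ conditional expectation and probability given $\mathcal F_n$. A *spherical martingale* is an adapted sequence $M_n\in\mathcal H$ with $M_n=\mathcal E(M_{n+1}|\mathcal F_n)$, that is,

$$E_nM_{n+1}=\rho_nM_n,\qquad 0<\rho_n\le1. \tag{2.1}$$

It has *limit* $Y$ if $M_n\to Y$ a.s. and $Y\in\mathcal H$ a.s. We then write $M_\infty=Y$.

Given an $\mathcal F_\infty$-measurable $Y\in\mathcal H$, let $T_N=\mathcal E(Y|\mathcal F_N)$. By Lévy's theorem $T_N\to Y$ a.s. The *iterated conditional expectations* of $Y$ are

$$M_n^N=T_N\quad(n\ge N),\qquad M_n^N=\mathcal E(M^N_{n+1}|\mathcal F_n)\quad(n<N).$$

Thus $M^N$ is a spherical martingale with limit $T_N$, and

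$$e'M_n^N\ge E_n(e'Y)>0\qquad\text{for } n\le N. \tag{2.2}$$

REMARK 2.1. The martingale itself has to be restricted, and not only its limit. A simple random walk with steps $\pm\pi/4$ on a great circle, started at $-e$ and stopped at $e$, satisfies (2.1). It has the same limit as the constant sequence $e$.

**3. Spherical martingales with a given limit.** Consider the following assumptions on $Y\in\mathcal H$.

A1. For a given nondecreasing $Q:(0,1)\to(0,1]$, every random variable $0\le\psi\le1$ satisfies $E(\psi\,e'Y)\ge\int_0^{E\psi}Q(u)\,du$.

A2. $e'Y\ge\varepsilon$ a.s., where $0<\varepsilon<1$.

A3. The distribution function $F$ of $e'Y$ satisfies $\int_0^1\log F(a)\,da=-\infty$.

A1 always holds when $Q$ is the quantile function $Q(u)=\inf\{a:F(a)\ge u\}$. It passes from $Y$ to $\mathcal E(Y|\mathcal G)$, as is seen by applying it to $E(\psi|\mathcal G)$. Define

$$\omega(\eta)=\exp\Big(-\int_\eta^1Q(u)\,\frac{du}{u}\Big).$$

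For the quantile function, Fubini's theorem gives $\int_0^1Q(u)\,du/u=-\int_0^1\log F(a)\,da$. In that case $\omega(0+)=\gamma$, and A3 says that $\gamma=0$.

**Continuity.**

THEOREM 3.1. Let $M$ and $\tilde M$ be spherical martingales for the same filtration, with limits $Y$ and $\tilde Y$. Let $\Delta=\|Y-\tilde Y\|$ and let $\sigma\le\infty$ be a stopping time.

(i) If $Y$ and $\tilde Y$ satisfy A1 with the same $Q$, and $E\Delta\le\eta$ with $0<\eta<1$, then

$$E\|M_\sigma-\tilde M_\sigma\|\le17\,\omega(\eta).$$

(ii) If $Y$ and $\tilde Y$ satisfy A2, then

$$E\|M_\sigma-\tilde M_\sigma\|\le\frac1\varepsilon\int_0^2P(\Delta>s)^{\varepsilon}\,ds. \tag{3.1}$$

REMARK 3.1. Stopping when the distance first exceeds $\lambda>0$, we obtain from (i)

$$P\big(\sup_n\|M_n-\tilde M_n\|>\lambda\big)\le17\,\omega(\eta)/\lambda. \tag{3.2}$$

The proof rests on the following Lemma. Its weight $W$ is a discrete counterpart of the exponential of the quadratic variation used by Picard (1991). The comparison of a distance with a product of heights goes back to Jäger and Kaul (1979).

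LEMMA 3.1. Let $M,\tilde M$ be spherical martingales with limits $Y,\tilde Y$, and let $\sigma$ be a stopping time. Put $h=(e'Y\,e'\tilde Y)^{1/2}$ and $W=\prod_{n\ge\sigma}(\rho_n\tilde\rho_n)^{-1/2}$. Then $1\le W<\infty$ a.s. and, for every $x\ge1$,

$$E_\sigma(Wh)\le1,\qquad E_\sigma(Wh\,I_{\{W>x\}})\le xP_\sigma(W>x), \tag{3.3}$$

$$\|M_\sigma-\tilde M_\sigma\|\le E_\sigma(W\Delta\,I_{\{W\le x\}})+2xP_\sigma(W>x). \tag{3.4}$$

Proof. Replacing $n$ by $\sigma+n$, we may assume $\sigma=0$. Let $W_n=\prod_{j<n}(\rho_j\tilde\rho_j)^{-1/2}$. This sequence is nondecreasing, and $W_{n+1}$ is $\mathcal F_n$-measurable. Hence $\tau=\inf\{n:W_{n+1}>x\}$ is a stopping time, with $W_{n\wedge\tau}\le x$ and $\{\tau<\infty\}=\{W>x\}$.

By (2.1) and the Cauchy–Schwarz inequality, $S_n=W_n(e'M_n\,e'\tilde M_n)^{1/2}$ is a nonnegative supermartingale. It satisfies $S_n\le W_n$ and tends to $Wh$. This gives the first part of (3.3), and $W<\infty$ because $h>0$. Optional stopping at $\tau$ gives the second part.

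For unit vectors $y,\tilde y$ we have

$$\|\rho y-\tilde\rho\tilde y\|^2=(\rho-\tilde\rho)^2+\rho\tilde\rho\,\|y-\tilde y\|^2.$$

Therefore $(\rho_n\tilde\rho_n)^{1/2}\|M_n-\tilde M_n\|\le E_n\|M_{n+1}-\tilde M_{n+1}\|$. It follows that $W_n\|M_n-\tilde M_n\|$, stopped at $\tau$, is a submartingale bounded by $2x$. Its limit on $\{\tau=\infty\}$ is $W\Delta$, which proves (3.4). ∎

PROOF OF THEOREM 3.1. We turn (3.3) into a differential inequality, in the manner of Gehring (1973). Let $W^*$ be the nonincreasing rearrangement of $W$ on $(0,1)$. After enlarging the probability space, write $W=W^*(U)$ with $U$ uniform. Put

$$k(u)=E(h|U=u)\in(0,1],\qquad G(u)=\int_0^uW^*(v)k(v)\,dv.$$

Then $0<G(u)\le G(1)\le1$.

Fix $u$ and let $x=W^*(u)$ and $u_0=P(W>x)\le u$. By (3.3), $G(u_0)\le xu_0$. On $(u_0,u)$ we have $W^*=x$ and $k\le1$. Thus

$$G(u)\le uW^*(u). \tag{3.5}$$

(ii) Here $k\ge\varepsilon$, so (3.5) gives $G'(u)\ge\varepsilon G(u)/u$ a.e. Integrating from $u$ to $1$, we get $G(u)\le u^\varepsilon$. Consequently every event $B$ satisfies

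$$E(WI_B)\le\int_0^{P(B)}W^*(u)\,du\le P(B)^\varepsilon/\varepsilon.$$

In particular $EW<\infty$. Taking expectations in (3.4) and letting $x\to\infty$ yields

$$E\|M_\sigma-\tilde M_\sigma\|\le E(W\Delta)=\int_0^2E(WI_{\{\Delta>s\}})\,ds,$$

and (3.1) follows.

(i) Let $m=E\|M_\sigma-\tilde M_\sigma\|/3<1$. We may assume $m>0$. From (3.4) with $x=W^*(u)$ we get $3m\le(\eta+2u)W^*(u)$. Together with (3.5), this gives

$$\max(G(u),m)\le\max(u,\eta)\,W^*(u).$$

Since $G'=W^*k$ a.e.,

$$\int_0^1\frac{k(u)\,du}{\max(u,\eta)}\le\int_0^1\frac{G'(u)\,du}{\max(G(u),m)}\le\int_0^1\frac{dz}{\max(z,m)}=1-\log m. \tag{3.6}$$

To bound the left side from below, let $\Phi(u)=\int_0^uQ(v)\,dv$, a convex function. Let $\psi$ be the conditional probability of $\{U\le u\}$ given the original $\sigma$-field, and let $B=\{e'Y\le e'\tilde Y\}$. By A1,

$$\int_0^uk(v)\,dv=E(\psi h)\ge E(\psi I_B\,e'Y)+E(\psi I_{B^c}\,e'\tilde Y)\ge2\Phi(u/2)=\int_0^uQ(v/2)\,dv.$$

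The weight $1/\max(u,\eta)$ is nonincreasing, so it is a mixture of indicators of intervals $(0,u)$. The left side of (3.6) is therefore at least

$$\int_\eta^1Q(u/2)\,\frac{du}u=\int_{\eta/2}^{1/2}Q(u)\,\frac{du}u\ge-\log\omega(\eta)-\log2.$$

Hence $3m\le6\exp(1)\,\omega(\eta)\le17\,\omega(\eta)$. ∎

**Convergence and uniqueness.**

THEOREM 3.2. Let $Y\in\mathcal H$ be $\mathcal F_\infty$-measurable.

(i) Any two spherical martingales with limit $Y$ satisfy $E\|M_n-\tilde M_n\|\le17\gamma$ for all $n$.

(ii) Under A3 there is exactly one spherical martingale $M$ with limit $Y$, and $\sup_n\|M_n^N-M_n\|\to0$ in probability as $N\to\infty$.

Proof. Let $Q$ be the quantile function of $e'Y$. Part (i), and with it uniqueness under A3, follows from Theorem 3.1(i) as $\eta\to0$.

All the $T_N$ satisfy A1 with this $Q$, and $T_N\to Y$ in $L^1$. Under A3, (3.2) shows that $\{M^N\}$ is Cauchy in probability for the supremum norm. Let $M$ be its limit. By (2.2), $M_n\in\mathcal H$. The identity $E_nM^N_{n+1}=\|E_nM^N_{n+1}\|M_n^N$ passes to the limit by bounded convergence. Along a subsequence, $M^N\to M$ uniformly in $n$ a.s. Since $M^N$ has limit $T_N$ and $T_N\to Y$, we conclude that $M_n\to Y$ a.s. ∎

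**Existence.**

Without A3 the iterates may diverge, but their cluster points can be assembled into a martingale.

THEOREM 3.3. For every filtration, every $\mathcal F_\infty$-measurable $Y\in\mathcal H$ is the limit of a spherical martingale.

We need a conditional form of Fatou's lemma in several dimensions; see Artstein (1979) for the unconditional form and Dynkin and Evstigneev (1976) for related results. We include a proof, based on the extreme point argument of Lindenstrauss (1966).

Recall that a bounded sequence of $\mathcal G$-measurable vectors converges to any given $\mathcal G$-measurable cluster point along $\mathcal G$-measurable random indices. Taking upper limits coordinate by coordinate and diagonalizing, one can also make countably many other such sequences converge.

LEMMA 3.2. Let $\mathcal G\subset\mathcal F$ be $\sigma$-fields and let $Z_N$ be uniformly bounded $\mathcal F$-measurable vectors in $\mathbf R^p$. Suppose that $z$ is $\mathcal G$-measurable and is a.s. a cluster point of $E(Z_N|\mathcal G)$. Then $z=E(Z|\mathcal G)$ for some $\mathcal F$-measurable $Z$ which is a.s. a cluster point of $Z_N$.

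Proof. Call $B\in\mathcal F$ a $\mathcal G$-atom if $P(B)>0$ and each $\mathcal F$-measurable subset of $B$ equals $B\cap A$ a.s. for some $A\in\mathcal G$. By exhaustion, the space is the union of countably many $\mathcal G$-atoms and a set $C$ containing none. On each $\mathcal G$-atom, $Z_N$ agrees with a $\mathcal G$-measurable vector. Passing to $\mathcal G$-measurable random indices, we may assume that $E(Z_N|\mathcal G)\to z$ and that $Z_N$ converges outside $C$.

Let $L$ be the random compact set of cluster points of $Z_N$, and let

$$\mathcal K=\{Z\in L^2(\mathcal F):Z\in\operatorname{conv}L\text{ a.s.},\ E(Z|\mathcal G)=z\}.$$

This set is convex and weakly compact. By Mazur's lemma it contains the weak cluster points of $\{Z_N\}$. It therefore has an extreme point $Z$.

Suppose that $D=\{Z\notin L\}\subset C$ has positive probability. On $D$ the point $Z$ is not extreme in $\operatorname{conv}L$. By measurable selection there is a vector $\xi$, nonzero exactly on $D$, with $Z\pm\xi\in\operatorname{conv}L$.

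Any nonnull $B\subset C$ splits into sets $B_1,B_2$ for which $A=\{P(B_1|\mathcal G)P(B_2|\mathcal G)>0\}$ is nonnull. Otherwise each $B_1\subset B$ would equal $B\cap\{P(B_1|\mathcal G)>0\}$, and $B$ would be a $\mathcal G$-atom. Start from $D$, split $B_2\cap A$ in turn, and continue. We obtain disjoint sets $D_0,\dots,D_p\subset D$ whose conditional probabilities are all positive on one nonnull event.

Choose a $\mathcal G$-measurable unit vector $(c_0,\dots,c_p)$ with $\sum c_iE(\xi I_{D_i}|\mathcal G)=0$, and put $\psi=\sum c_iI_{D_i}$. Then $\psi\xi$ is not a.s. zero and $Z\pm\psi\xi\in\mathcal K$, a contradiction. ∎

PROOF OF THEOREM 3.3. We first show that

$$\sup_{N\ge n}\|M_n^N-T_n\|\to0\quad\text{a.s. as } n\to\infty. \tag{3.7}$$

Put $t_n=e'T_n$ and $\delta_n=2(2-2\|E_nY\|)^{1/2}$. For $N\ge n$,

$$E_n\|Y-T_N\|^2=2-2E_n\|E_NY\|\le2-2\|E_nY\|,$$

so that $E_n\|T_N-T_n\|\le\delta_n$.

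Let $W$ be the weight of Lemma 3.1 for the pair $(M^N,M^n)$ and $\sigma=n$. Since $M^n$ is constant from time $n$ on, the weight for the pair $(M^N,M^N)$ is $W^2$. Thus $E_n(W^2e'T_N)\le1$, and

$$P_n(W>x)\le P_n(e'T_N<t_n/2)+\frac2{t_nx^2}\le\frac{2\delta_n}{t_n}+\frac2{t_nx^2}.$$

Now (3.4) gives, for all $N\ge n$ and all integers $x\ge1$,

$$\|M_n^N-T_n\|\le x\delta_n(1+4/t_n)+4/(t_nx).$$

Since $\delta_n\to0$ and $t_n\to e'Y>0$ a.s., (3.7) follows on letting first $n$ and then $x$ tend to infinity.

Let $M_0$ be an $\mathcal F_0$-measurable cluster point of $M_0^N$. Suppose that an $\mathcal F_n$-measurable cluster point $M_n$ of $M_n^N$ has been chosen. Along $\mathcal F_n$-measurable indices, $M_n^N\to M_n$ and $\|E_nM^N_{n+1}\|$ tends to some $\rho_n$. By (2.2), $\rho_n>0$ and $M_n\in\mathcal H$. Lemma 3.2 provides an $\mathcal F_{n+1}$-measurable cluster point $M_{n+1}$ of $M_{n+1}^N$ with $E_nM_{n+1}=\rho_nM_n$. This defines a spherical martingale, and by (3.7) its limit is $Y$. ∎

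**Optimality.**

We call a law *symmetric* if it is invariant under the orthogonal maps that fix $e$. An example is the von Mises–Fisher law with mean direction $e$, restricted to $\mathcal H$.

THEOREM 3.4. Let $F$ be the distribution function of a variable in $(0,1]$, with quantile function $Q$. The following examples exist, all with $\mathcal F_0$ trivial.

(i) For each $0<\eta<1$ there are spherical martingales whose limits both have height distribution $F$, with $E\Delta\le\eta$ and

$$\|M_0-\tilde M_0\|\ge\tfrac12(1-Q(\eta))^{1/2}\,\omega(\eta).$$

(ii) If $p\ge3$, then for all $\varepsilon,\eta\in(0,1)$ the ratio of the two sides of (3.1) can be made arbitrarily close to one, with $P(Y\ne\tilde Y)=\eta$.

(iii) Suppose that A3 fails. There is a $Y$ having the symmetric law with height distribution $F$, and there are two filtrations generating $Y$, with the following properties. For the first, two spherical martingales with limit $Y$ satisfy $\|M_0-\tilde M_0\|\ge\gamma$. For the second, $M_0^N$ does not converge.

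Proof. Let $U$ be uniform on $(0,1)$. Let $V$ be independent of $U$ and uniform on the unit sphere of $e^\perp$. Then

$$Y^\circ=Q(U)e+(1-Q(U)^2)^{1/2}V$$

has the symmetric law with height distribution $F$. Fix a unit vector $v_1\perp e$ and put $\zeta=\operatorname{sign}(v_1'V)$.

Given events $\Omega=B_0\supset B_1\supset\cdots$, let $\mathcal F_n$ consist of the events that contain $B_n$ or are disjoint from it. A sequence equal to $Y$ outside $B_n$ and to a constant $m_n$ on $B_n$ satisfies (2.1) when

$$m_n=\frac{m_{n+1}+w_n}{\|m_{n+1}+w_n\|},\qquad w_n=\frac{E(YI_{B_n\setminus B_{n+1}})}{P(B_{n+1})}. \tag{3.8}$$

First take $B_n=\{U\le\theta^n\}$ with $0<\theta<1$, and suppose that $Y=Y^\circ$ outside $B_N$. For $n<N$ we have $w_n=a_ne$, where

$$0<a_n\le\theta^{-1}\int_{\theta^{n+1}}^{\theta^n}Q(u)\,\frac{du}u.$$

If $e'm_N\ge0$, we can write $m_n=e\cos\varphi_n+v\sin\varphi_n$ for $n\le N$, with a fixed unit vector $v\perp e$ and $0\le\varphi_n\le\pi/2$. Since $\|m_{n+1}+a_ne\|\le1+a_n\cos\varphi_{n+1}+a_n^2/2$,

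$$\tan\frac{\varphi_n}2=\frac{\sin\varphi_{n+1}}{\|m_{n+1}+a_ne\|+\cos\varphi_{n+1}+a_n}\ge\exp(-a_n)\tan\frac{\varphi_{n+1}}2.$$

Therefore

$$\tan(\varphi_0/2)\ge\omega(\theta^N)^{1/\theta}\tan(\varphi_N/2). \tag{3.9}$$

In (i) and (ii) we let $\mathcal F_n$ contain all events for $n>N$, so that $m_N$ is the direction of $E(YI_{B_N})$.

(i) We may assume $Q(\eta)<1$. Take $\theta^N=\eta/2$. On $B_N$ let $Y$ and $\tilde Y$ be $Q(U)e\pm(1-Q(U)^2)^{1/2}v_1$, and elsewhere let both be $Y^\circ$. Then $E\Delta\le\eta$. Also $\cos\varphi_N\le Q(\eta)$, whence $\tan(\varphi_N/2)\ge((1-Q(\eta))/2)^{1/2}$. By symmetry,

$$\|M_0-\tilde M_0\|=2\sin\varphi_0\ge2\tan(\varphi_0/2).$$

Since $\omega(\eta/2)\ge\omega(\eta)/2$ and $\theta\to1$ as $N\to\infty$, (3.9) gives the claim for large $N$.

(ii) Take $Q\equiv\varepsilon$, $\theta^N=\eta$ and $b=(1-\varepsilon^2)^{1/2}$. Let $v_2$ be a unit vector orthogonal to $e$ and $v_1$. Outside $B_N$ let $Y=\tilde Y=Y^\circ$. On $B_N$ let, for small $t>0$,

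$$Y=\varepsilon e+b\zeta v_1,\qquad\tilde Y=\varepsilon e+b(\zeta v_1\cos t+v_2\sin t).$$

Then $M_0=e$, while for $\tilde M$ we have $\tan\varphi_N=b\sin t/\varepsilon$. Let $N\to\infty$ and then $t\to0$. By (3.9), the left side of (3.1) is at least $(1+o(1))\,\eta^\varepsilon bt/\varepsilon$. The right side equals $2b\sin(t/2)\,\eta^\varepsilon/\varepsilon$.

(iii) Let $Y=Y^\circ$ and choose $\theta$ with $2\gamma^{1/\theta}\ge\gamma$. Start (3.8) from $m_N=v_1$ and take a diagonal limit as $N\to\infty$. This gives a solution of (3.8) for all $n$, which lies in $\mathcal H$ because $a_n>0$. By (3.9) it satisfies $\tan(\varphi_0/2)\ge\gamma^{1/\theta}$. Replacing $v_1$ by $-v_1$ gives a second solution. Both martingales are eventually equal to $Y$, and their starting points are at distance $2\sin\varphi_0\ge\gamma$.

For the second filtration let $c=E|v_1'V|>0$. For $n\ge1$ put $u_n=\delta4^{-n}$ and $\kappa_n=Q(2u_n)$. Since $\sum\kappa_n\le\int_0^{2\delta}Q(u)\,du/u$, we can choose $\delta<1/2$ with $\sum\kappa_n\le c/720$. Let $B_1=\{U\le u_1\}$ and

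$$B_n=\{U\le u_n\}\cup\{u_n<U\le u_n(1+\kappa_n),\ \zeta=(-1)^n\},\qquad n\ge2.$$

The vectors $y_n=E(YI_{B_n})$ satisfy

$$\|y_n\|\le3u_n\kappa_n\quad(n\ge1),\qquad(-1)^nv_1'y_n\ge cu_n\kappa_n/4\quad(n\ge2).$$

For $N\ge2$, the value of $M_n^N$ on $B_n$ is obtained from (3.8) starting with $m_N=y_N/\|y_N\|$, and $(-1)^Nv_1'm_N\ge c/12$. For $n\ge1$ we have $\|w_n\|\le15\kappa_n$, so that $\|m_n-m_{n+1}\|\le30\kappa_n$. Hence $(-1)^Nv_1'm_1\ge c/24$. Finally $w_0$ is a multiple of $e$, and thus

$$(-1)^Nv_1'M_0^N\ge\frac{c}{24(1+\|w_0\|)}\qquad\text{for all } N\ge2.\qquad∎$$

REMARK 3.2. By Theorems 3.2(i) and 3.4(iii), for a symmetric law the supremum over filtrations of the distance between two admissible starting points lies between $\gamma$ and $17\gamma$. We do not claim that A3 is necessary for a particular filtration, or for a law that is not symmetric.

**4. Some extensions**

**The continuous case.** Let $\{\mathcal F_t:0\le t\le1\}$ satisfy the usual conditions. Let $M$ be a continuous semimartingale in $\mathcal S_{p-1}$, and let $A$ be the sum of the quadratic variations of its coordinates. Then $M$ is a martingale in the sense of Riemannian geometry when $M+\frac12\int M\,dA$ is a local martingale.

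We use two known facts. First, in a Brownian filtration every $\mathcal F_1$-measurable variable in a closed cap of radius less than $\pi/2$ is the terminal value of a continuous martingale in that cap (Kendall (1990, 1991), Arnaudon (1997)). Second, a uniform limit in probability of continuous martingales is a martingale (Émery (1989), Chapter IV).

THEOREM 4.1.

(i) Theorems 3.1 and 3.2(i) hold for continuous martingales in $\mathcal H$, with $Y=M_1$, $\tilde Y=\tilde M_1$ and $\sigma\le1$.

(ii) In a Brownian filtration, every $\mathcal F_1$-measurable $Y\in\mathcal H$ satisfying A3 is the terminal value of exactly one continuous martingale in $\mathcal H$.

(iii) Let $p\ge3$ and let $F$ be the distribution function of a variable in $(0,1]$ for which A3 fails. In a Brownian filtration there are two continuous martingales in $\mathcal H$ with different starting points and a common terminal value $Y$, such that $P(e'Y\le a)\le F(a)$ for all $a$.

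Proof. (i) Only Lemma 3.1 has to be checked. Count $A$ and $\tilde A$ from time $\sigma$, and put $W_t=\exp((A_t+\tilde A_t)/4)$. The processes $\exp(A/2)\,e'M$ and $\exp(\tilde A/2)\,e'\tilde M$ are positive local martingales. Their geometric mean $W_t(e'M_t\,e'\tilde M_t)^{1/2}$ is therefore a supermartingale.

Next let $D=M-\tilde M$, so that $D'M=-D'\tilde M=\|D\|^2/2$. The process $f=(\|D\|^2+\delta^2)^{1/2}$ is a smooth convex function of $D$. By Itô's formula its drift is at least

$$-\frac{\|D\|^2}{4f}\,d(A+\tilde A)\ge-\frac f4\,d(A+\tilde A).$$

Hence $W_tf_t$ is a local submartingale. Stopping at $\inf\{t:W_t>x\}\wedge1$ and letting $\delta\to0$ gives (3.3) and (3.4) with $W=W_1$.

(ii) Uniqueness follows from (i). Let $Y^j=Y$ if $e'Y\ge1/j$ and $Y^j=e$ otherwise. These variables satisfy A1 with the quantile function of $e'Y$, and they tend to $Y$ in $L^1$. Each is the terminal value of a martingale in a cap. By (3.2) these martingales converge uniformly in probability to a martingale $M$ with $M_1=Y$. Their heights are bounded supermartingales, so $e'M_t\ge E(e'Y|\mathcal F_t)>0$.

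(iii) A martingale started inside a geodesic arc can be made to reach one of the two ends in any given time interval, with probabilities inversely proportional to the distances. It suffices to make its position on the arc an affine function of the conditional probability of an event determined by the Brownian increment over that interval. We join such pieces on consecutive intervals accumulating at time one.

Put $u_j=\delta(0.9)^{j-1}$ and $\varepsilon_j=Q(u_j)$ for $j\ge1$. Since A3 fails, $\sum\varepsilon_j<1$ for small $\delta$. With $v_1,v_2$ as before, define

$$x_1=v_1+e,\qquad y_j=\varepsilon_je\pm(1-\varepsilon_j^2)^{1/2}v_2,\qquad x_{j+1}=x_j-y_j,$$

where the sign is that of $v_2'x_j$, and is positive if $v_2'x_j=0$. Then $v_1'x_j=1$, $|v_2'x_j|\le1$ and $0<e'x_j\le1$.

Let $z_j=x_j/\|x_j\|$. Since $x_j=x_{j+1}+y_j$, the point $z_j$ lies inside the arc from $z_{j+1}$ to $y_j$, and this arc lies in $\mathcal H$. The parallelogram spanned by $x_j$ and $y_j$ has area at least one, and $\|x_j\|\,\|x_{j+1}\|\le3$. So the angle between $z_j$ and $z_{j+1}$ is at least $1/3$. A martingale on this arc started at $z_j$ thus ends at $z_{j+1}$ with probability at most $1-1/(3\pi)<0.9$.

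Start $M$ on the arc from $e$ to $z_1$, at the point from which $z_1$ is reached with probability $\delta$. On reaching $z_j$, continue on the $j$th arc. Stop on reaching $e$ or one of the $y_j$, which a.s. happens after finitely many pieces. Let $Y=M_1$.

Given $0<a<1$, let $j$ be the first index with $\varepsilon_j\le a$. The event $\{e'Y\le a\}$ requires reaching $z_j$, so its probability is at most $u_j\le F(a)$. Finally $v_1'Y=0$ and $v_1'M_0>0$. The reflection of $M$ in $v_1^\perp$ is therefore a second martingale with terminal value $Y$ and a different starting point. ∎

For $p=2$ the angle of a continuous martingale in $\mathcal H$ is a bounded real martingale, so uniqueness always holds. On the circle, the nonuniqueness in Theorem 3.4(iii) is thus due to jumps.

**Repeated smoothing.** Let $(X_i,Y_i)$, $1\le i\le n$, be data with $e'Y_i\ge\varepsilon$. Apply the normalized weighted average of Boente and Fraiman $\ell$ times, each time to the fitted values of the previous pass. Let $w_i^{(j)}(x)$ be the probability weights of pass $j$, not depending on the responses, and let $g^{(\ell)}(x)$ be the final estimate. Denote by $\pi_i(x)$ the weight that $Y_i$ would receive if all the normalizations were omitted.

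Consider a Markov chain of indices whose first state has law $w^{(\ell)}_\cdot(x)$. Its successive transitions from a state $i$ have laws $w_\cdot^{(\ell-1)}(X_i),\dots,w_\cdot^{(1)}(X_i)$. The fitted values along this chain form a spherical martingale which starts at $g^{(\ell)}(x)$ and ends at $Y_i$ with probability $\pi_i(x)$.

Suppose that the responses with indices in a set $J$ are moved by at most $\delta$ within the cap $\{e'y\ge\varepsilon\}$. By (3.1), the estimate moves by at most

$$\frac\delta\varepsilon\Big(\sum_{i\in J}\pi_i(x)\Big)^\varepsilon,$$

whatever the number of passes.

**References**

ARNAUDON, M. (1997). *Differentiable and analytic families of continuous martingales in manifolds with connection.* Probab. Theory Related Fields **108,** 219-257.

ARNAUDON, M., LI, X.-M. and THALMAIER, A. (1999). *Manifold-valued martingales, changes of probabilities, and smoothness of finely harmonic maps.* Ann. Inst. H. Poincaré Probab. Statist. **35,** 765-791.

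ARTSTEIN, Z. (1979). *A note on Fatou's lemma in several dimensions.* J. Math. Econom. **6,** 277-282.

BHATTACHARYA, R. and PATRANGENARU, V. (2003). *Large sample theory of intrinsic and extrinsic sample means on manifolds. I.* Ann. Statist. **31,** 1-29.

BOENTE, G. and FRAIMAN, R. (n.d.). *Nonparametric regression for directional data.* Manuscript.

DARLING, R.W.R. (1995). *Constructing gamma-martingales with prescribed limit, using backwards SDE.* Ann. Probab. **23,** 1234-1261.

DYNKIN, E.B. and EVSTIGNEEV, I.V. (1976). *Regular conditional expectations of correspondences.* Theory Probab. Appl. **21,** 325-338.

ÉMERY, M. (1989). *Stochastic Calculus in Manifolds.* Berlin: Springer.

ÉMERY, M. and MOKOBODZKI, G. (1991). *Sur le barycentre d'une probabilité dans une variété.* Séminaire de Probabilités XXV. Lecture Notes in Math. **1485,** 220-233.

GEHRING, F.W. (1973). *The $L^p$-integrability of the partial derivatives of a quasiconformal mapping.* Acta Math. **130,** 265-277.

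JÄGER, W. and KAUL, H. (1979). *Uniqueness and stability of harmonic maps and their Jacobi fields.* Manuscripta Math. **28,** 269-291.

KENDALL, W.S. (1990). *Probability, convexity, and harmonic maps with small image I: uniqueness and fine existence.* Proc. London Math. Soc. **61,** 371-406.

KENDALL, W.S. (1991). *Convexity and the hemisphere.* J. London Math. Soc. **43,** 567-576.

LIN, L., ST. THOMAS, B., ZHU, H. and DUNSON, D.B. (2017). *Extrinsic local regression on manifold-valued data.* J. Amer. Statist. Assoc. **112,** 1261-1273.

LINDENSTRAUSS, J. (1966). *A short proof of Liapounoff's convexity theorem.* J. Math. Mech. **15,** 971-972.

McCORMACK, A. and HOFF, P. (2022). *The Stein effect for Fréchet means.* Ann. Statist. **50,** 3647-3676.

PICARD, J. (1991). *Martingales on Riemannian manifolds with prescribed limit.* J. Funct. Anal. **99,** 223-261.

PICARD, J. (1994). *Barycentres et martingales sur une variété.* Ann. Inst. H. Poincaré Probab. Statist. **30,** 647-702.

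STURM, K.-T. (2002). *Nonlinear martingale theory for processes with values in metric spaces of nonpositive curvature.* Ann. Probab. **30,** 1195-1222.
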